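\documentclass[12pt]{article}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Arr}{\mathcal{A}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\Cand}{\mathcal{C}}

\title{Cutting Many Point Sets by Counting Far Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Given several point sets in $\R^d$, for a fixed $d$, we want the
  fewest hyperplanes that cut each set into pieces of at most a
  prescribed size. Har-Peled and Jones obtained a logarithmic
  approximation by a sequence of reductions to submodular cover. We
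  give a short direct proof of their theorem, based on counting pairs
  that are far apart in a list. It yields a $(1+2\ln n)$-approximation
  in $O(n^{d+2})$ time, where $n$ is the total size of the sets.
\end{abstract}

\section{Introduction}

\subsection{Motivation \& the problem}

Divide and conquer needs a way to break its input into small parts,
and hyperplanes are among the most convenient tools for doing so. By
the Ham-Sandwich Theorem, one hyperplane bisects any $d$ point sets in
$\R^d$. When there are more sets, or the parts have to be smaller,
several hyperplanes may be needed, and one would like each of them to
serve many sets at once. Har-Peled and Jones \cite{HJ23} formalized
this as follows.

\begin{problem}\label{prob:main}
  The input consists of finite, possibly overlapping, sets
  $P_1,\ldots,P_m \subset \R^d$, of total size $n=\sum_i |P_i|$, and
  integer \emph{capacities} $1 \le \mu_i \le |P_i|$. A set $H$ of
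  hyperplanes is \emph{valid} if $|P_i\cap\psi|\le\mu_i$ for every $i$
  and every cell $\psi$ of the arrangement $\Arr(H)$. Find a valid set
  of minimum size.
\end{problem}

Their main theorem is that, for fixed $d$, an
$O(\log(mn))$-approximation can be computed in $O(mn^{d+3})$ time.

\subsection{Background}

\paragraph{Separating all pairs.}
If $m=1$ and $\mu_1=1$, then every pair of points must be
separated. This is an instance of set cover, with the pairs as
elements \cite{HJ20}, so the classical analysis of the greedy
algorithm \cite{Joh74,Lov75} applies. Larger capacities are more
awkward, since only some of the pairs have to be separated, and we are
not told which.

\paragraph{Submodular cover.}
The proof in \cite{HJ23} handles this by giving each point its own
partial cover problem: a point of $P_i$ must be separated from at
least $|P_i|-\mu_i$ other points of $P_i$. After passing through three
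intermediate problems, these demands are encoded as a sum of truncated
coverage functions. The sum is shown to be submodular, and Wolsey's
theorem \cite{Wol82} is applied. Navidi, Kambadur and Nagarajan
\cite{NKN20} use a similar truncation for an adaptive version of the
problem with a single set.

\paragraph{Other results.}
For capacities that are a constant fraction of the set sizes, Chekuri
\emph{et al.}\ \cite{CIQVZ22} obtain an $O(\log m)$ factor, by way of
a randomized bicriteria algorithm for multiple submodular
constraints. In the plane, Har-Peled and Zheng \cite{HZ23} use linear
programming and weak cuttings to find $O(k^{3/2}\log^{3/2}k)$ lines,
where $k$ is the size of the optimum. For a single set, split by
arbitrary tests, Szyfelbein \cite{Szy26} runs maximum coverage on all
pairs, and gets a solution that may exceed the capacity.

\subsection{Our results}

We reprove the theorem of \cite{HJ23}, for all capacities and with
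somewhat better bounds; see Theorem~\ref{thm:main}. The algorithm is
again greedy, but it has a different objective. Its analysis is a
single counting lemma, which needs no partial cover, no
submodularity, and no reductions.

\paragraph{Sketch of the argument.}
Take the points of $P_i$ in one of the current cells, and write them
in a list. Call two of them \emph{far} if their positions differ by at
least $\mu_i$. The number of far pairs does not depend on the order of
the list, so the algorithm can compute it, and greedily drive it down
to zero. The analysis is then free to choose the order, and it groups
the points by their cells in the optimal solution. In this order the
optimal solution separates \emph{every} far pair, and we are back to
ordinary set cover.

The use of a greedy algorithm that cuts pairs follows
\cite{HJ20,HJ23}, and the pigeonhole step and the resulting geometric
decay are the usual ones for set cover \cite{Joh74,Lov75}. What we add
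is the far pair count and the choice of order, which we have not seen
elsewhere.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes the conventions, Section~\ref{sec:main}
contains the proof, and Section~\ref{sec:open} lists two questions.

\section{Preliminaries}
\label{sec:prelim}

The dimension $d$ is a constant, and running times are in the real RAM
model. We write $H+h$ for $H\cup\{h\}$, and $U$ for $\bigcup_i P_i$.

As in the proof in \cite{HJ23}, a hyperplane divides $U$ into two
parts, with any points on the hyperplane all going to one
side. Equivalently, after a small translation, hyperplanes avoid $U$,
and we assume that they do (Remark~\ref{rem:degenerate} covers other
conventions). A hyperplane \emph{separates} two points if they are on
different sides of it. Two points share a cell of $\Arr(H)$ exactly
when no hyperplane of $H$ separates them. A valid set always exists,
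as one can separate all pairs of $U$.

\paragraph{Candidate hyperplanes.}
Like \cite{HJ23}, we use a set $\Cand$ of $O(n^d)$ hyperplanes that
realizes every partition of $U$ by a hyperplane. We recall its
standard construction. A small perturbation brings any hyperplane to
the form $x_d=a_1x_1+\cdots+a_{d-1}x_{d-1}+a_d$ without changing its
partition. This partition is determined by the cell containing
$(a_1,\ldots,a_d)$ in the arrangement of the at most $n$ hyperplanes
dual to the points of $U$. So it suffices to pick one point in each of
these cells. For $d\ge2$, an arrangement of $n$ hyperplanes in $\R^d$
has $O(n^d)$ faces, and can be computed, with a point in each face, in
$O(n^d)$ time \cite{EOS86,ESS93}. For $d=1$, one simply sorts.

\section{Far pairs and the greedy algorithm}
\label{sec:main}

\subsection{Counting far pairs}

A \emph{piece} of $H$ is a non-empty set $Q=P_i\cap\psi$, where $\psi$
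is a cell of $\Arr(H)$, and its capacity is $\mu_Q=\mu_i$. Pieces that
come from different indices $i$ are treated as distinct, so the sizes
of the pieces add up to $n$.

List the points of each piece $Q$ in some order. Two entries of this
list form a \emph{far pair} if their positions differ by at least
$\mu_Q$. Whatever the order, the list has $1+2+\cdots+(|Q|-\mu_Q)$ far
pairs if $|Q|>\mu_Q$, and none otherwise. Thus the total number of far
pairs, over all the lists, is
\begin{equation}\label{eq:phi}
  \Phi(H)=\sum_{Q\,:\,|Q|>\mu_Q}\binom{|Q|-\mu_Q+1}{2}.
\end{equation}
In particular, $H$ is valid if and only if $\Phi(H)=0$.

\begin{example}
  With capacity $2$, the list $a,b,c,d,e$ has the six far pairs
  $ac$, $ad$, $ae$, $bd$, $be$, $ce$. Any partition of this list into
  consecutive blocks of size at most $2$, such as $ab\,|\,cd\,|\,e$,
  separates all six.
\end{example}

\begin{lemma}\label{lem:step}
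  Let $\Opt$ be a valid set of $k\ge1$ hyperplanes. For every set $H$
  of hyperplanes, there is an $h\in\Opt$ with
  $\Phi(H+h)\le(1-1/k)\,\Phi(H)$.
\end{lemma}

\begin{proof}
  List each piece $Q$ of $H$ so that points in the same cell of
  $\Arr(\Opt)$ are consecutive. As $\Opt$ is valid, each such block
  has at most $\mu_Q$ entries, and so it contains no far pair. Hence
  every far pair is separated by a hyperplane of $\Opt$, and some
  $h\in\Opt$ separates at least $\Phi(H)/k$ of them.

  Now split each list into its sublists on the two sides of $h$,
  keeping the order. The non-empty sublists are lists of the pieces of
  $H+h$. Passing to a sublist can only bring entries closer together,
  so each of the $\Phi(H+h)$ far pairs of the new lists is a far pair
  of the old lists that $h$ does not separate. There are at most
  $\Phi(H)-\Phi(H)/k$ such pairs.
\end{proof}

\subsection{The result}

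\paragraph{The algorithm.}
Start with $H=\emptyset$. While $\Phi(H)>0$, add to $H$ a hyperplane
$h\in\Cand$ that minimizes $\Phi(H+h)$, as computed from
\eqref{eq:phi}.

\begin{theorem}\label{thm:main}
  Let $d$ be fixed. Let $P_1,\ldots,P_m\subset\R^d$ be possibly
  overlapping point sets, with $n=\sum_i|P_i|$, and let
  $1\le\mu_i\le|P_i|$ be integers. In $O(n^{d+2})$ time, one can
  compute a set $H$ of hyperplanes such that every cell of $\Arr(H)$
  contains at most $\mu_i$ points of $P_i$, for all $i$, and
  $|H|\le(1+2\ln n)\,k$, where $k$ is the minimum size of such a set.

  In particular, Problem~\ref{prob:main} has an
  $O(\log(mn))$-approximation that runs in $O(mn^{d+3})$ time.
\end{theorem}

\begin{proof}
  If $k=0$, the algorithm returns the empty set, so assume
  $k\ge1$. Every hyperplane has a candidate in $\Cand$ that partitions
  $U$ in the same way. By Lemma~\ref{lem:step}, each iteration
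  therefore multiplies $\Phi$ by at most $1-1/k\le e^{-1/k}$.
  Initially $\Phi\le n^2$, and $\Phi\ge1$ when an iteration begins. If
  there is a $t$th iteration, then $1\le n^2e^{-(t-1)/k}$, that is,
  $t\le1+2k\ln n$. So the algorithm stops with a valid set of at most
  $(1+2\ln n)k$ hyperplanes.

  As for the running time, each iteration decreases $\Phi$, and so it
  splits some piece. There are never more than $n$ pieces, and hence
  at most $n$ iterations. Given the pieces of $H$, one scan of them
  yields the pieces of $H+h$, and the value $\Phi(H+h)$, in $O(n)$
  time. An iteration does this for each of the $O(n^d)$ candidates,
  for a total of $O(n^{d+2})$ time.
\end{proof}

\begin{remark}\label{rem:degenerate}
  One might let hyperplanes pass through points of $U$, and then
  either regard the faces of all dimensions as cells, or not count
  points that lie on a hyperplane. The theorem holds under both
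  conventions, with the following adjustments. Say that $h$ separates
  two points if they do not share a cell of $\Arr(\{h\})$. In
  Lemma~\ref{lem:step}, put the points that lie in no cell of
  $\Arr(\Opt)$ at the ends of their lists, and take one sublist for
  each cell of $\Arr(\{h\})$. Form $\Cand$ from all faces of the dual
  arrangement, with each of the $d$ coordinates in turn playing the
  role of $x_d$. There are still at most $n$ iterations, as each one
  decreases $\sum_Q(|Q|-1)$.
\end{remark}

\section{Open problems}
\label{sec:open}

The analysis uses no geometry beyond the list of candidates, and so it
leaves untouched the question, raised in \cite{HJ23}, of whether
geometry allows a sublogarithmic ratio. It would also be interesting
to find a hyperplane that decreases $\Phi$ nearly as much as the best
one does, without examining all $O(n^d)$ candidates.

\end{document}
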